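\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Span}{span}

\title{Helly type theorems for the linear convergence\\ of dual coordinate descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dual coordinate descent for minimizing a smooth strongly convex function over the intersection of $m$ closed convex sets in $\R^n$. Its best known instance, the random Dykstra algorithm, treats one set per iteration and may converge sublinearly even under Slater's condition. We ask how many sets must be treated together to guarantee linear convergence, and we show that the answer is exactly $n$, however large $m$ is. With blocks of $n$ sets the convergence is linear for all closed convex sets having a common point. No curvature, strict complementarity or dual attainment is needed. With $n+1$ sets the entire convergence estimate is independent of the sets. In both cases we find the exact worst case factor, for an arbitrary sampling of the blocks. With $n-1$ sets and with fewer than $n-1$ sets, the averaged squared primal error under Slater's condition decays like $k^{-2}$ and $k^{-1}$, respectively, and both exponents are sharp. We also prove a Helly theorem for the original one-set method: the dual function has quadratic growth for the whole family as soon as this is true for every subfamily of at most $n$ sets. Here too the number $n$ cannot be lowered.
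\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_m\subseteq\R^n$ be closed convex sets with a common point, and let $g:\R^n\to\R$ be $1$-strongly convex with $L$-Lipschitz gradient. We study the problem
\begin{equation}\label{eq:primal}
\min_{x\in\R^n}\; g(x)\quad\text{s.t.}\quad x\in\bigcap_{i=1}^m X_i ,
\end{equation}
whose solution we denote by $x^*$. The choice $g(x)=\frac12\norm{x-v}^2$ gives the best approximation problem. When $m$ is large it is natural to pass to the dual
\begin{equation}\label{eq:dual}
d^*=\inf_{y\in\R^{mn}}d(y),\qquad d(y)=g^*\Big(-\sum_{i=1}^m y_i\Big)+\sum_{i=1}^m\supp_{X_i}(y_i),
\end{equation}
which has one variable $y_i\in\R^n$ for each set. A primal point is recovered as $x(y)=\nabla g^*(-\sum_iy_i)$. For best approximation, minimizing $d$ over one $y_i$ at a time is the Dykstra algorithm \cite{BoyDyk,GafMat,Han}.

The Dykstra algorithm converges linearly when the sets are polyhedral \cite{DeuHun,Pan17}. For general sets with a common interior point, the dual gap is known to be $O(1/k)$ after $k$ iterations \cite{ChaPoc,Pan16}. Necoara and Fercoq \cite{NecFer} stated that Slater's condition alone gives quadratic growth of $d$, and hence a linear rate for the random Dykstra algorithm. They conjectured the same under linear regularity. They later withdrew the linear convergence claim, reporting a counterexample \cite{Erratum}; see also \cite[Example 5.1]{WanPon}. The available positive results for non-polyhedral sets restrict both the shape of the sets and their relative position. Pang \cite{Pan18} assumes second order behavior of the boundaries and a strengthened transversality condition. Wang and Pong \cite{WanPon} assume $C^{1,1}$-cone reducibility, a relative interior condition and strict complementarity. For a given family, Park \cite{Par} expresses the contraction factor of the cyclic method by a variational formula and shows that uniform contraction requires quadratic growth.

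We leave the sets arbitrary and vary instead the number $\tau$ of variables $y_i$ that are updated together. Such block updates are standard, see e.g.\ \cite{Pan18,SDNA}, but we have not found the following question in the literature: \emph{for which block sizes does the linear convergence stated in \cite{NecFer} hold?} A companion question concerns the one-set method itself: \emph{how many sets does it take to destroy quadratic growth?} The answer to both is the dimension $n$. Our contributions are as follows.

\begin{enumerate}
\item[$(i)$] We prove that dual quadratic growth has Helly number $n$. If it holds for every subfamily of at most $n$ sets and every point to be projected, then it holds for the whole family (Theorem~\ref{th:helly}). Under Slater's condition, the same is therefore true of the linear contraction of the random Dykstra algorithm (Corollary~\ref{cor:helly}).

\item[$(ii)$] Let the block $S\subseteq\{1,\dots,m\}$ be drawn from any distribution, and put
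\begin{equation}\label{eq:pr}
p_r=\min_{|I|\le r}\Prob(I\subseteq S).
\end{equation}
If $p_n>0$, random block coordinate descent converges linearly on every feasible instance of \eqref{eq:primal}. With exact block minimization, the expected dual gap contracts at each step by the factor $1-p_{n+1}$ and asymptotically by the factor $1-p_n$ (Theorem~\ref{th:linear}). Neither factor can be improved, and if $p_n=0$ linear convergence can fail under Slater's condition (Theorem~\ref{th:lower}).

\item[$(iii)$] Below the threshold we determine the worst case exponents under Slater's condition. The primal iterates have a second threshold, at $n-1$ (Theorems~\ref{th:sublinear} and~\ref{th:lower}).
\end{enumerate}

For uniformly drawn blocks of size $\tau$ we have $p_r=\binom{\tau}{r}/\binom{m}{r}$. For $m>n\ge2$, exact block minimization and Slater's condition, the results are summarized in the following table, where $x^l=x(y^l)$. None of the factors or exponents can be improved.
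\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
block size & expected dual gap & $\frac1k\sum_{l=k}^{2k-1}\E\norm{x^l-x^*}^2$\\
\hline
$\tau\ge n+1$ & at most $(1-p_{n+1})^k$ times the initial gap & linear\\
$\tau=n$ & linear, with asymptotic factor $1-p_n$ & linear\\
$\tau=n-1$ & $O(1/k)$ & $O(1/k^2)$\\
$1\le\tau\le n-2$ & $O(1/k)$ & $O(1/k)$\\
\hline
\end{tabular}
\end{center}

A few comments place these results in context. By Helly's theorem, $n$ of the sets already determine $x^*$. Drawing these sets does not end the algorithm, however, because the remaining $m-n$ dual variables still shift the point that is projected. Exchanging one of these variables against the $n$ good ones involves $n+1$ sets. Accordingly, our estimate for $n+1$ sets adapts a known device, the conformal decomposition of \cite{Roc69}. It has been used to select working sets in linearly constrained coordinate descent \cite{NecPat,TseYun} and to prove geometric progress of augmentation methods \cite{DHL,HOW}. The main work, in both $(i)$ and $(ii)$, is to save the last set without assuming anything about the boundaries. Finally, our aim is to explain when dual coordinate descent converges linearly, and we do not claim that blocks of size $n$ give a fast solver. Such steps are expensive, $p_n$ is small when $m\gg\tau$, and subproblems of this kind can also be used in combinatorial schemes such as \cite{Cla}.

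\medskip
\noindent\textit{Notation.} We write $[m]=\{1,\dots,m\}$, $\Pi_K$ for the projection onto $K$, and $\supp_K(u)=\sup_{x\in K}\ip{u}{x}$. The function $g^*$ is the Fenchel conjugate of $g$, and $Y^*$ is the (possibly empty) solution set of \eqref{eq:dual}. For $I\subseteq[m]$ we put $X_I=\bigcap_{i\in I}X_i$, with $X_\emptyset=\R^n$.

\section{Preliminaries}

By \emph{Slater's condition} we mean that the sets have a common interior point. This is stronger than the relative interior condition of \cite{NecFer}, so our counterexamples satisfy that condition too. We assume Slater's condition only where we say so. We will use four classical facts.
\begin{itemize}
\item[(F1)] (Helly, \cite[Theorem 21.6]{Roc70}.) If finitely many convex sets in an $r$-dimensional space have empty intersection, then so do at most $r+1$ of them.
\item[(F2)] (\cite[Corollary 16.4.1]{Roc70}.) The function $\supp_{X_I}$ is the lower semicontinuous hull of the infimal convolution of the functions $\supp_{X_i}$, $i\in I$.
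\item[(F3)] (\cite[Theorem 6.42]{RocWet}.) Suppose that normal vectors to $X_1,\dots,X_m$ at a common point can sum to zero only if they all vanish. Then the normal cone of $X_{[m]}$ at that point is the sum of the normal cones of the $X_i$.
\item[(F4)] (\cite[Corollary 3]{BBL}.) If an affine subspace $H$ meets the relative interior of a closed convex set $K$, then on each bounded set $\dist(\cdot,K\cap H)\le C(\dist(\cdot,K)+\dist(\cdot,H))$ for some $C$.
\end{itemize}

Translating the primal problem, or adding a constant to $g$, changes $d$ only by a constant. In all proofs we may therefore assume $x^*=0$ and $g(0)=0$. Put
\[
s_I=\supp_{X_I}\ge0,\qquad N_I=\{u:\ s_I(u)=0\},\qquad v=-\nabla g(0).
\]
Thus $N_I$ is the normal cone of $X_I$ at $0$, and $v\in N_{[m]}$. We abbreviate $s_{\{i\}},N_{\{i\}}$ to $s_i,N_i$. If $I\subseteq J$, then $s_J\le s_I$ and $N_I\subseteq N_J$. With $h(w)=g^*(w-v)$ we have
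\[
d(y)=h(w(y))+s(y),\qquad w(y)=v-\sum_{i=1}^my_i,\qquad s(y)=\sum_{i=1}^ms_i(y_i).
\]
The function $h$ is $1/L$-strongly convex, has $1$-Lipschitz gradient, and satisfies $h(0)=0$ and $\nabla h(0)=0$. Hence
\begin{equation}\label{eq:h}
\frac{\norm{w}^2}{2L}\le h(w)\le\frac{\norm{w}^2}{2},\qquad \norm{\nabla h(w)}^2\le2h(w),\qquad x(y)=\nabla h(w(y)).
\end{equation}
By (F2) and the continuity of $h$, we have $d^*=h(0)+s_{[m]}(v)=0$. In particular,
\begin{equation}\label{eq:pd}
\norm{x(y)-x^*}^2\le2(d(y)-d^*).
\end{equation}
If all the sets contain the ball with center $\bar x$ and radius $\bar r>0$, then $s(y)\ge\ip{\sum_iy_i}{\bar x}+\bar r\sum_i\norm{y_i}$. So Slater's condition implies that the sublevel sets of $d$ are compact and that the hypothesis of (F3) holds at $0$.

For $y$ with $d(y)<\infty$, the decrease available in a block $S\subseteq[m]$ is
\[
\delta_S(y)=d(y)-\inf\{d(z):\ z_i=y_i\ \ \forall i\notin S\}.
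\]
It is nondecreasing in $S$. The next estimate is standard in coordinate descent, cf.\ \cite{RicTak}.

\begin{lemma}\label{lem:single}
For all $y,z$ in the domain of $d$ and $\beta\in[0,1]$,
\[
\sum_{i=1}^m\delta_{\{i\}}(y)\ge\beta(d(y)-d(z))-\frac{\beta^2}{2}\norm{z-y}^2 .
\]
\end{lemma}

\begin{proof}
Moving only $y_i$, by $\beta(z_i-y_i)$, gives
\[
\delta_{\{i\}}(y)\ge\beta\ip{\nabla h(w(y))}{z_i-y_i}+\beta(s_i(y_i)-s_i(z_i))-\tfrac{\beta^2}{2}\norm{z_i-y_i}^2 .
\]
Sum over $i$ and use the convexity of $h$.
\end{proof}

We also recall the conformal decomposition of \cite{Roc69} in the form that we need.

\begin{lemma}\label{lem:conformal}
Let $a_1,\dots,a_M$ be vectors with zero sum in a space of dimension $r\ge0$. Then $(1,\dots,1)\in\R^M$ is a sum of at most $M$ vectors $\xi\in[0,1]^M$, each of which satisfies $\sum_j\xi_ja_j=0$ and has at most $r+1$ nonzero entries.
\end{lemma}

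\begin{proof}
Let $\gamma\neq0$ belong to the cone $\{\gamma\ge0:\sum_j\gamma_ja_j=0\}$. By Carath\'eodory's theorem, the cone contains some $\xi\ne0$ that has at most $r+1$ nonzero entries and vanishes wherever $\gamma$ does. Subtracting the largest multiple of $\xi$ that keeps $\gamma$ nonnegative creates a new zero entry. Start from $(1,\dots,1)$ and repeat.
\end{proof}

\section{Helly type properties of the dual}

In this section we establish two properties of $d$ that do not refer to any algorithm. The first says that the dual gap can be shared among small blocks. The second is the Helly theorem for quadratic growth.

\subsection{Splitting the dual gap among small blocks}

\begin{definition}
Let $s(y)<\infty$ and $w=w(y)$. A \emph{piece} at $y$ is a tuple $(I,\alpha,t,\rho)$, where $I\subseteq[m]$, the vector $\alpha\in\R^m_+$ vanishes outside $I$, $t\ge0$, $\rho\in\R^n$, and
\[
tw+\sum_{i\in I}\alpha_iy_i+\rho\in N_I .
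\]
An \emph{$r$-splitting} of $y$ is a finite list of pieces with $|I|\le r$ whose vectors $\alpha$ add up to $(1,\dots,1)$ and whose numbers $t$ add up to $1$. Its \emph{error} is the sum of the norms $\norm{\rho}$.
\end{definition}

A piece with $\rho=0$ allows the block $I$ to remove a fraction $t$ of $h(w)$ and a fraction $\alpha_i$ of each $s_i(y_i)$. The next lemma shows that these gains add up.

\begin{lemma}\label{lem:gain}
Take some of the pieces of a splitting of $y$. Let $\bar\alpha$ and $\bar t$ be the sums of their $\alpha$ and $t$, and let the sum of their $\norm{\rho}$ be at most $e$. Let $S$ be a random block with $\Prob(I\subseteq S)\ge p$ for each of these pieces. Then for all $\beta\in[0,1]$,
\[
\E\,\delta_S(y)\ge p\beta\Big(\bar t\,h(w)+\sum_i\bar\alpha_is_i(y_i)-e\sqrt{2h(w)}-\frac{\beta e^2}{2}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $p>0$. Given $S$, retain each piece having $I\subseteq S$ with probability $p/\Prob(I\subseteq S)$, and discard the others. Every piece is then retained with probability exactly $p$. Let $(\alpha,t,\rho)$ be $\beta$ times the sum over the retained pieces. The vector
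\[
u=\sum_{i\in S}y_i+tw+\rho=\sum_{i\in S}(1-\alpha_i)y_i+\Big(tw+\sum_{i\in S}\alpha_iy_i+\rho\Big)
\]
satisfies $s_S(u)\le\sum_{i\in S}(1-\alpha_i)s_i(y_i)$, because the last bracket lies in $N_S$. By (F2), the infimum of $d$ over the block $S$ is at most $h((1-t)w-\rho)+s_S(u)+\sum_{i\notin S}s_i(y_i)$. Since $h((1-t)w)\le(1-t)h(w)$, smoothness and \eqref{eq:h} give
\[
\delta_S(y)\ge t\,h(w)+\sum_i\alpha_is_i(y_i)-\norm{\rho}\sqrt{2h(w)}-\tfrac12\norm{\rho}^2 .
\]
Take expectations, using $\E t=p\beta\bar t$, $\E\alpha=p\beta\bar\alpha$, $\E\norm{\rho}\le p\beta e$ and $\norm{\rho}\le\beta e$.
\end{proof}

\begin{lemma}\label{lem:nplus1}
Every $y$ with $s(y)<\infty$ has an $(n+1)$-splitting with error zero and at most $m+1$ pieces, in which all pieces with $t>0$ have $|I|\le n$.
\end{lemma}

\begin{proof}
Choose $z^l$ with $d(z^l)\to0$, so that $w(z^l)\to0$ and $s(z^l)\to0$. The $m+1$ vectors $w-w(z^l)$ and $y_i-z_i^l$ have zero sum. Apply Lemma~\ref{lem:conformal} to them, adding zero terms to have exactly $m+1$ terms $(t^l,\alpha^l)$. Along a subsequence, each term converges to some $(t,\alpha)$ and has a fixed set $I=\{i:\alpha_i^l>0\}$. Then $|I|\le n+1$, and $|I|\le n$ if $t>0$. Moreover,
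\[
s_I\Big(t^l(w-w(z^l))+\sum_{i\in I}\alpha_i^ly_i\Big)=s_I\Big(\sum_{i\in I}\alpha_i^lz_i^l\Big)\le s(z^l)\to0 .
\]
By lower semicontinuity, $(I,\alpha,t,0)$ is a piece.
\end{proof}

To remove one more set we use the following alternative. A \emph{labelled normal} is a nonzero vector of some cone $N_i$, together with its label $i$.

\begin{lemma}\label{lem:alt}
Let $A\subseteq[m]$ be such that vectors $u_a\in N_a$, $a\in A$, have zero sum only if they all vanish. Let $(z_b)_{b\in B}$ be a finite family of labelled normals. Then at least one of the following holds.
\begin{itemize}
\item[(a)] Every nonnegative combination of the $z_b$ lies in $N_I$ for some $I\supseteq A$ with $|I|\le|A|+|B|-1$.
\item[(b)] There is $C$ such that for all $u_a\in\R^n$ and $\gamma_b\ge0$,
\[
\sum_{a\in A}\norm{u_a}+\sum_{b\in B}\gamma_b\le C\Big(\sum_{a\in A}s_a(u_a)+\Big\|\sum_{a\in A}u_a-\sum_{b\in B}\gamma_bz_b\Big\|\Big).
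\]
\end{itemize}
\end{lemma}

\begin{proof}
The bracket in (b) is a nonnegative, positively homogeneous and lower semicontinuous function of $(u,\gamma)$. If it vanishes only at the origin, then (b) follows by compactness. Otherwise $\sum_a\bar u_a=\sum_b\bar\gamma_bz_b$ for some $\bar u_a\in N_a$ and $\bar\gamma\ge0$, not all zero. The hypothesis on $A$ gives $\bar\gamma\ne0$. Given $\gamma\ge0$, put $\lambda=\min\{\gamma_b/\bar\gamma_b:\bar\gamma_b>0\}$. Then
\[
\sum_b\gamma_bz_b=\lambda\sum_a\bar u_a+\sum_b(\gamma_b-\lambda\bar\gamma_b)z_b .
\]
The coefficients in the last sum are nonnegative and one of them is zero. So (a) holds, with $I$ consisting of $A$ and the labels of the other $z_b$.
\end{proof}

The next lemma is the key step. Its error bound is linear in $s(y)$, whereas the natural scale of $w$ is $\sqrt{d(y)}$. The error terms in Lemma~\ref{lem:gain} will therefore be negligible when the gap is small.

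\begin{lemma}\label{lem:key}
Let $X_1,\dots,X_m$ be closed convex sets containing $0$ in a Euclidean space of dimension $n\ge1$, and let $v\in N_{[m]}$. There is $\Gamma>0$ such that every $y$ with $s(y)<\infty$ has an $n$-splitting with error at most $\Gamma s(y)$.
\end{lemma}

\begin{proof}
We use induction on $n$. Let $\nu_0,\dots,\nu_\ell$ be a shortest nonempty family of labelled normals with zero sum, and put $\ell=\infty$ if there is none. If $\ell<\infty$, these vectors span a space of dimension exactly $\ell$. Indeed, a second linear relation could be combined with the first to give a shorter positive one. Hence $1\le\ell\le n$ or $\ell=\infty$.

\smallskip
\emph{Case 1: $\ell=n$ or $\ell=\infty$.} This case includes $n=1$. We first construct a finite family of labelled normals $z_b$, independent of $y$, and a list of identities
\begin{equation}\label{eq:ident}
tw+\sum_{a\in A}\alpha_ay_a=\sum_{b\in B}\gamma_bz_b
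\end{equation}
with nonnegative coefficients. The vectors $\alpha$ will add up to $(1,\dots,1)$ and the numbers $t$ to $1$. Each identity will have $|A|+|B|\le n+1$, and $|A|+|B|\le n$ if $t>0$.

If $\ell=\infty$, then by (F3) we have $v=\sum_bz_b$ for some labelled normals $z_b$. We apply Lemma~\ref{lem:conformal} to the vectors $w$, $y_i$ and $-z_b$. If $\ell=n$, we take $\nu_0,\dots,\nu_n$ as the $z_b$. Every vector is a nonnegative combination of at most $n$ of them, and we write one identity for $w$ and one for each $y_i$. In both situations each $A$ satisfies the hypothesis of Lemma~\ref{lem:alt}, in the second one because $|A|\le1$.

An identity with $|A|+|B|\le n$ gives a piece with $\rho=0$, where $I$ consists of $A$ and the labels of $B$. Any other identity has $|A|+|B|=n+1$ and $t=0$, and we apply Lemma~\ref{lem:alt}. Under (a) we again obtain a piece with $|I|\le n$ and $\rho=0$. Under (b), taking $u_a=\alpha_ay_a$ gives
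\[
\sum_{a\in A}\norm{\alpha_ay_a}\le C\sum_{a\in A}\alpha_as_a(y_a).
\]
We then replace the identity by one piece for each $a\in A$, with $I=\{a\}$, coefficient $\alpha_a$, $t=0$ and $\rho=-\alpha_ay_a$. There are finitely many pairs $(A,B)$, so a single constant $C=\Gamma$ serves them all. Summing over the identities bounds the error by $\Gamma s(y)$.

\smallskip
\emph{Case 2: $\ell<n$.} Let $i(j)$ be the label of $\nu_j$ and put $H_j=\{x:\ip{\nu_j}{x}\le0\}\supseteq X_{i(j)}$. Since $\sum_j\nu_j=0$, the set $V=\bigcap_jH_j$ is a subspace, of dimension $n-\ell\in[1,n-1]$. Apply the induction hypothesis in $V$ to the sets $X_i\cap V$, the normal vector $\Pi_Vv$ and the point $(\Pi_Vy_i)_i$. As $\supp_{X_i\cap V}(\Pi_Vy_i)\le s_i(y_i)$, we get an $(n-\ell)$-splitting with error at most $\Gamma s(y)$. For each of its pieces $(I,\alpha,t,\rho)$, the vector $u=tw+\sum_i\alpha_iy_i+\rho$ satisfies $\ip{u}{x}\le0$ for all $x\in X_I\cap V$.

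The convex set $D=\{x\in X_I:\ip{u}{x}>0\}$ therefore misses $V$. Hence the convex sets
\[
\Pi_{V^\perp}D,\qquad H_0\cap V^\perp,\ \dots,\ H_\ell\cap V^\perp
\]
of the $\ell$-dimensional space $V^\perp$ have empty intersection. By (F1), so do at most $\ell+1$ of them. These include $\Pi_{V^\perp}D$, since all the others contain $0$. Each $H_j$ is invariant under translations along $V$, so $D$ misses $\bigcap_{j\ne j_0}H_j$ for some $j_0$. This implies $u\in N_{I'}$, where $I'=I\cup\{i(j):j\ne j_0\}$ has at most $(n-\ell)+\ell=n$ elements. The pieces $(I',\alpha,t,\rho)$ form the required splitting.
\end{proof}

\subsection{Quadratic growth is decided by subfamilies of $n$ sets}

\begin{definition}
A subfamily $(X_i)_{i\in J}$ has \emph{property (QG)} at $x^*\in X_J$ if the following holds for every point whose projection onto $X_J$ is $x^*$. The dual function $d_J$ of the corresponding best approximation problem has a nonempty set of minimizers $Y_J^*$, and on each bounded set there is $\sigma>0$ with $d_J-\min d_J\ge\frac{\sigma}{2}\dist^2(\cdot,Y_J^*)$.
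\end{definition}

With $x^*=0$, define for $u\in N_J$ and $z=(z_i)_{i\in J}$
\[
Y_J(u)=\Big\{z\in\prod_{i\in J}N_i:\ \sum_{i\in J}z_i=u\Big\},\qquad
\varepsilon_J(z;u)=\Big\|u-\sum_{i\in J}z_i\Big\|+\Big(\sum_{i\in J}s_i(z_i)\Big)^{1/2}.
\]
Then (QG) says that, for each $u\in N_J$, the set $Y_J(u)$ is nonempty and $\dist(z,Y_J(u))=O(\varepsilon_J(z;u))$ on bounded sets. By \eqref{eq:h}, $d$ is comparable to $\varepsilon_{[m]}(\cdot\,;v)^2$ for every admissible $g$. So (QG) for the whole family gives quadratic growth of \eqref{eq:dual} on bounded sets. Under Slater's condition this is quadratic growth on every sublevel set, the property considered in \cite{NecFer}. Note that the constants in (QG) need not be uniform in $u$, even locally.

\begin{theorem}\label{th:helly}
Let $X_1,\dots,X_m\subseteq\R^n$ be closed convex sets and let $x^*\in X_{[m]}$. If every subfamily of at most $n$ sets has property (QG) at $x^*$, then so does the whole family.
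\end{theorem}

\begin{proof}
Let $x^*=0$ and $N=N_{[m]}$. If $0\ne u\in N$, the sets $X_i$ and the open halfspace $\{x:\ip{u}{x}>0\}$ have empty intersection. By (F1), $u\in N_J$ for some $|J|\le n$, and $Y_J(u)\ne\emptyset$ by hypothesis. Thus $N=\sum_iN_i$.

Fix $v\in N$ and let $F$ be the smallest face of $N$ containing $v$. It is a closed convex cone and $v\in\ri F$. Put
\[
F_i=N_i\cap F,\qquad W_i=\Span F_i,\qquad W=\Span F .
\]
Since $F$ is a face, we have $N\cap W=F$ and
\begin{equation}\label{eq:face}
z_i\in N_i\ \ \forall i,\quad\sum_iz_i\in W\qquad\Longrightarrow\qquad z_i\in F_i\ \ \forall i .
\end{equation}
Consequently $F=\sum_iF_i$ and $\ri F=\sum_i\ri F_i$. The set $Y^*=Y_{[m]}(v)$ is therefore the intersection of $\prod_iF_i$ with the affine subspace $\{z:\sum_iz_i=v\}$, and this subspace meets $\ri\prod_iF_i$. Fix $R>0$ and write $\varepsilon=\varepsilon_{[m]}(y;v)$. By (F4), it suffices to prove
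\begin{equation}\label{eq:goal}
\dist(y_j,F_j)=O(\varepsilon)\qquad\text{for all } j\in[m],\ \norm{y}\le R .
\end{equation}
We may assume $\varepsilon\le1$. The implied constants below do not depend on $y$.

\smallskip
\emph{Step 1: $\dist(y_j,W_j)=O(\varepsilon)$ for every $j$.} Let $\kappa=\dim W$ and $P=\Pi_{W^\perp}$. The vectors $Pw(y),Py_1,\dots,Py_m$ have zero sum in a space of dimension $n-\kappa$. By Lemma~\ref{lem:conformal} there are a set $A\ni j$ and numbers $\alpha_a\in[0,1]$ such that
\[
|A|\le n-\kappa+1,\qquad\alpha_j\ge\frac1{m+1},\qquad\Big\|P\sum_{a\in A}\alpha_ay_a\Big\|\le\norm{w(y)}\le\varepsilon .
\]
Suppose first that $F_a=\{0\}$ for all $a\in A$. By \eqref{eq:face}, the function $\sum_{a\in A}s_a(u_a)+\norm{P\sum_{a\in A}u_a}$ vanishes only at $u=0$. By homogeneity and compactness it dominates a positive multiple of $\norm{u}$. Taking $u_a=\alpha_ay_a$ gives $y_j=O(\varepsilon)$.

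Otherwise, choose a basis $b_1,\dots,b_\kappa$ of $W$ with $b_l\in F_{i(l)}$ and $i(1)\in A$, the choice depending only on $A$. Because $i(1)\in A$, the set $J=A\cup\{i(1),\dots,i(\kappa)\}$ has at most $n$ elements. We can write $\sum_{a\in A}\alpha_ay_a=\sum_l\gamma_lb_l+O(\varepsilon)$ with $|\gamma_l|\le M$, where $M$ does not depend on $y$. Set $\alpha_i=0$ outside $A$ and define
\[
u=M\sum_lb_l\in F\cap N_J,\qquad z_i=\alpha_iy_i+\sum_{l:\,i(l)=i}(M-\gamma_l)b_l\quad(i\in J).
\]
Then $z$ is bounded, $s_i(z_i)\le s_i(y_i)$ and $\sum_iz_i=u+O(\varepsilon)$. Only finitely many pairs $(J,u)$ occur, so (QG) gives $\dist(z,Y_J(u))=O(\varepsilon)$. By \eqref{eq:face}, $\dist(z_j,F_j)=O(\varepsilon)$. As $z_j-\alpha_jy_j\in W_j$, Step 1 is proved.

\smallskip
\emph{Step 2: proof of \eqref{eq:goal}.} If $\varepsilon=0$ then $y_j\in F_j$. So if \eqref{eq:goal} fails, there are $j$ and points $y^k$ with $\norm{y^k}\le R$, residuals $\varepsilon_k>0$ and $\dist(y^k_j,F_j)/\varepsilon_k\to\infty$. Since $0\in F_j$, we have
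\[
\eta_k:=\varepsilon_k/\norm{y_j^k}\to0\qquad\text{and}\qquad\varepsilon_k\to0 .
\]
Passing to a subsequence, we may assume $y^k\to\bar y\in Y^*$ and $\nu^k:=y^k_j/\norm{y^k_j}\to\nu$. In particular $\bar y_j\in\R\nu$. We have $s_j(\nu^k)\le\varepsilon_k^2/\norm{y_j^k}\le R\eta_k^2$, so $\nu\in N_j$. Step 1 gives $\nu\in W_j$, and hence $\nu\in F_j$.

Let $U=\R\nu+\sum_{i\ne j}W_i$. Step 1 and the identity
\[
y_j^k=\bar y_j-w(y^k)-\sum_{i\ne j}(y_i^k-\bar y_i)
\]
show that $\dist(\nu^k,U)=O(\eta_k)$. Complete $\nu$ to a basis of $U$ by at most $n-1$ vectors $b_l\in F_{i(l)}$ with $i(l)\ne j$. Then
\[
\nu^k=\lambda_k\nu+\sum_l\gamma^k_lb_l+O(\eta_k),\qquad\lambda_k\to1,\quad\gamma_l^k\to0 .
\]
Let $J$ consist of $j$ and the indices $i(l)$, so that $|J|\le n$. Define
\[
u=\nu+\sum_lb_l\in F\cap N_J,\qquad z^k_j=\frac{\nu^k}{\lambda_k},\qquad z_i^k=\sum_{l:\,i(l)=i}\Big(1-\frac{\gamma_l^k}{\lambda_k}\Big)b_l\quad(i\in J\setminus\{j\}).
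\]
For large $k$ we have $z_i^k\in N_i$ for $i\neq j$, and thus $\varepsilon_J(z^k;u)=O(\eta_k)$. Now (QG) and \eqref{eq:face} give $\dist(z_j^k,F_j)=O(\eta_k)$. Multiplying by $\lambda_k\norm{y_j^k}$ yields $\dist(y^k_j,F_j)=O(\varepsilon_k)$, a contradiction.
\end{proof}

We show in Remark~\ref{rem:sharp} that $n$ cannot be replaced by $n-1$.

\section{Random block coordinate descent}

Fix a distribution on the subsets of $[m]$, an accuracy parameter $\omega\in(0,1]$ and a starting point with $d(y^0)<\infty$. We consider the following scheme, and write $x^k=x(y^k)$.
\[
\begin{cases}
&\textbf{RBCD}:\\
&\text{For } k\ge0 \text{ do:}\\
&\text{Draw a block } S_k\subseteq[m] \text{ independently of the past.}\\
&\text{Find } y^{k+1} \text{ with } y_i^{k+1}=y_i^k \text{ for } i\notin S_k \text{ and } d(y^{k+1})\le d(y^k)-\omega\,\delta_{S_k}(y^k).
\end{cases}
\]
For $\omega<1$ such a point always exists. Exact block minimization is the case $\omega=1$, and it is possible under Slater's condition.

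The scheme also covers the block version of the proximal step of \cite{NecFer}. That step minimizes over the block, after replacing $h(w(z))$ by the upper model $h(w)-\ip{\nabla h(w)}{\Delta}+\frac12\norm{\Delta}^2$, where $w=w(y^k)$ and $\Delta=\sum_{i\in S_k}(z_i-y_i^k)$. Since $h$ is $1/L$-strongly convex, the resulting model of $d$ has value at most $(1-1/L)d(y^k)+d(z)/L$ at the point $y^k+(z-y^k)/L$. So the proximal step has $\omega=1/L$.

\subsection{Linear convergence for blocks of at least $n$ sets}

Recall the covering probabilities $p_r$ from \eqref{eq:pr}.

\begin{theorem}\label{th:linear}
Let $X_1,\dots,X_m\subseteq\R^n$ be any closed convex sets with a common point. The iterates of RBCD satisfy
\begin{equation}\label{eq:universal}
\E[d(y^k)-d^*]\le(1-\omega p_{n+1})^k\,(d(y^0)-d^*)\qquad\forall k\ge0 .
\end{equation}
Moreover, there is $c>0$, depending only on the problem and on $d(y^0)$, such that
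\begin{equation}\label{eq:linear}
\E[d(y^k)-d^*]\le(1-c\,\omega p_n)^k\,(d(y^0)-d^*)\qquad\forall k\ge0,
\end{equation}
and we have
\begin{equation}\label{eq:asymp}
\limsup_{k\to\infty}\big(\E[d(y^k)-d^*]\big)^{1/k}\le1-\omega p_n .
\end{equation}
The same bounds hold for $\frac12\E\norm{x^k-x^*}^2$.
\end{theorem}

\begin{proof}
Recall that $d^*=0$, and assume $d(y^0)>0$. Fix $y$ in the domain of $d$ and write $d=d(y)$, $h=h(w(y))$. Apply Lemma~\ref{lem:gain} with $\beta=1$, first to all pieces from Lemma~\ref{lem:nplus1} and then to those with $t>0$. This gives
\begin{equation}\label{eq:two}
\E\,\delta_S(y)\ge p_{n+1}d,\qquad\E\,\delta_S(y)\ge p_nh .
\end{equation}
The first inequality proves \eqref{eq:universal}. Next, Lemmas~\ref{lem:gain} and~\ref{lem:key} give
\begin{equation}\label{eq:three}
\E\,\delta_S(y)\ge p_n\beta d\Big(1-\Gamma\sqrt{2h}-\frac{\beta\Gamma^2d}{2}\Big)\qquad\forall\beta\in[0,1].
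\end{equation}
If $h\le1/(8\Gamma^2)$, take $\beta=\min\{1,1/(2\Gamma^2d)\}$, for which the bracket is at least $1/4$. Otherwise use the second inequality in \eqref{eq:two}. In both cases
\begin{equation}\label{eq:four}
\E\,\delta_S(y)\ge p_n\min\Big\{\frac d4,\ \frac1{8\Gamma^2}\Big\}.
\end{equation}
Since $d(y^k)$ is nonincreasing, \eqref{eq:linear} follows with $c=\min\{1/4,\,1/(8\Gamma^2d(y^0))\}$.

For \eqref{eq:asymp} we may assume $p_n>0$. Fix $\varrho\in(1-\omega p_n,1)$. By \eqref{eq:three} with $\beta=1$ and $h\le d$, there is $\eta>0$ such that the conditional expectation of $d(y^{k+1})$ is at most $\varrho\,d(y^k)$ whenever $d(y^k)\le\eta$. Let $T$ be the first $k$ with $d(y^k)\le\eta$. From time $T$ on, $\varrho^{-k}d(y^k)$ is a supermartingale. Hence
\[
\E[\varrho^{-k}d(y^k)]\le d(y^0)\,\E\,\varrho^{-\min\{T,k\}}\le d(y^0)\,\E\,\varrho^{-T},
\]
and it remains to show that the last expectation is finite.

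Apply \eqref{eq:four} to the uniform distribution on the blocks of size at most $n$. It shows that there is $\eta'>0$ such that every $y$ with $d(y)>\eta$ has a block $I$ with $|I|\le n$ and $\delta_I(y)\ge\eta'$. Each step before $T$ therefore decreases $d$ by at least $\omega\eta'$ with conditional probability at least $p_n$. Such a decrease can occur at most $K=\lceil d(y^0)/(\omega\eta')\rceil$ times. So $T$ is stochastically dominated by a sum of $K$ independent geometric variables with success probability $p_n$. As $\varrho>1-p_n$, we get $\E\,\varrho^{-T}<\infty$. The primal bounds follow from \eqref{eq:pd}.
\end{proof}

\begin{remark}
One of the at most $m+1$ pieces in Lemma~\ref{lem:nplus1} carries at least its share of the gap. Applying Lemma~\ref{lem:gain} to that piece alone gives
\[
d(y)-d^*\le(m+1)\max_{|I|\le n+1}\delta_I(y).
\]
This substitute for quadratic growth holds for every feasible problem \eqref{eq:primal}, and its constant involves neither $g$ nor the geometry of the sets.
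\end{remark}

\subsection{Sublinear rates for smaller blocks}

Part (i) of the next theorem is the usual rate of random coordinate descent \cite{RicTak}. Part (ii) shows that the primal exponent doubles one step before the convergence becomes linear.

\begin{theorem}\label{th:sublinear}
Assume Slater's condition.
\begin{itemize}
\item[(i)] If $p_1>0$, then $\E[d(y^k)-d^*]=O(1/k)$ and $\E\norm{x^k-x^*}^2=O(1/k)$.
\item[(ii)] If $n\ge2$ and $p_{n-1}>0$, then $\sum_{l\ge k}\E\norm{x^l-x^*}^2=O(1/k)$. In particular, the average of $\E\norm{x^l-x^*}^2$ over $k\le l<2k$ is $O(1/k^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
Throughout, $y$ lies in the compact set $\{d\le d(y^0)\}$ and constants do not depend on $y$. Fix $z\in Y^*$, and choose $R>0$ with $d(y)\le R$ and $\norm{y-z}^2\le R$ on this set. Put $\Sigma(y)=\sum_i\delta_{\{i\}}(y)$. Lemma~\ref{lem:single} with $\beta=d(y)/R$, and the monotonicity of $\delta_S$ in $S$, give
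\begin{equation}\label{eq:sq}
d(y)^2\le2R\,\Sigma(y),\qquad\Sigma(y)\le\frac{m}{p_1}\,\E\,\delta_S(y).
\end{equation}
By Jensen's inequality, $a_k=\E\,d(y^k)$ satisfies $a_{k+1}\le a_k-c\,a_k^2$ for some $c>0$. This and \eqref{eq:pd} prove (i).

For (ii), note that $p_1\ge p_{n-1}>0$. We claim that
\begin{equation}\label{eq:hbound}
h(w(y))\le C\,\E\,\delta_S(y).
\end{equation}
The nonzero components $z_b$ of $z$ are labelled normals with sum $v$. Apply Lemma~\ref{lem:conformal} to $w=w(y)$, the $y_i$ and the $-z_b$. One of the terms is an identity \eqref{eq:ident} with coefficients in $[0,1]$, $|A|+|B|\le n$ and $t\ge t_0:=1/(2m+1)$. Lemma~\ref{lem:alt} applies by Slater's condition. Under (a) we have a piece with $|I|\le n-1$ and $\rho=0$, so Lemma~\ref{lem:gain} gives $\E\,\delta_S(y)\ge p_{n-1}t_0h(w)$.

Under (b), define $y'_i=(1-\alpha_i)y_i+\gamma_iz_i$, where missing coefficients are zero. Then $w(y')=(1-t)w$ and $s(y')\le s(y)$, so $d(y)-d(y')\ge t_0h(w)$. By (b), $\norm{y'-y}=O(s(y)+\norm{w})$, and hence $\norm{y'-y}^2\le C_1(d(y)^2+h(w))$ for some $C_1\ge1$. Lemma~\ref{lem:single}, applied to $y$ and $y'$ with $\beta=t_0/C_1$, yields
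\[
\Sigma(y)\ge\frac{t_0^2}{2C_1}\big(h(w)-d(y)^2\big).
\]
Together with \eqref{eq:sq}, this proves \eqref{eq:hbound}.

By \eqref{eq:h} and \eqref{eq:hbound}, $\E\norm{x^l-x^*}^2\le(2C/\omega)(a_l-a_{l+1})$. Sum over $l\ge k$ and use (i).
\end{proof}

\section{Dykstra type algorithms and sharpness}

We now specialize to $g(x)=\frac12\norm{x-v}^2$ and assume Slater's condition. Here $x(y)=v-\sum_iy_i$, and when $x^*=0$ the point $v$ agrees with our earlier notation. Writing out the optimality conditions for the block, RBCD with $\omega=1$ becomes
\[
\begin{cases}
&\textbf{Random Block Dykstra}:\\
&\text{Set } x^0=v-\sum_iy_i^0. \text{ For } k\ge0 \text{ do:}\\
&\text{Draw } S_k \text{ and set } u^k=x^k+\sum_{i\in S_k}y_i^k,\quad x^{k+1}=\Pi_{X_{S_k}}(u^k).\\
&\text{Write } u^k-x^{k+1}=\sum_{i\in S_k}y_i^{k+1} \text{ with } y_i^{k+1} \text{ normal to } X_i \text{ at } x^{k+1}.\\
&\text{Keep } y_i^{k+1}=y_i^k \text{ for } i\notin S_k.
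\end{cases}
\]
For uniformly drawn singletons this is the Random Dykstra algorithm of \cite{NecFer}. We first record what Theorem~\ref{th:helly} says about that algorithm. Call a family \emph{contractive} if, for every $v$ and every sublevel set of the dual function, there is $\varrho<1$ such that one step $y\mapsto y^+$ of Random Dykstra satisfies $\E[d(y^+)-d^*]\le\varrho\,(d(y)-d^*)$ throughout this sublevel set.

\begin{corollary}\label{cor:helly}
Assume Slater's condition. If every subfamily of at most $n$ sets is contractive, then so is the whole family. In particular, Random Dykstra then converges linearly in expectation for every $v$ and every $y^0$ with $d(y^0)<\infty$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:helly}, it suffices to check that a family satisfying Slater's condition is contractive if and only if it has (QG) at every point of its intersection. This is a known type of equivalence, cf.\ \cite{NNG} and \cite[Lemma 3.2]{Par}. Quadratic growth gives contraction by Lemma~\ref{lem:single}, with $z=\Pi_{Y^*}(y)$ and a small fixed $\beta$. Conversely, suppose the family is contractive. Starting from $y$, repeatedly take the best one-set step. Each step multiplies the gap by at most $\varrho$. Its squared length is at most twice the current gap, because $d$ is $1$-strongly convex in each $y_i$. The iterates therefore converge to a point of $Y^*$ within distance $\sqrt{2(d(y)-d^*)}/(1-\sqrt\varrho)$ of $y$.
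\end{proof}

We finally show that the factors and exponents of Theorems~\ref{th:linear} and~\ref{th:sublinear} are optimal for $\omega=1$.

\begin{theorem}\label{th:lower}
Let $m>n\ge2$, fix any distribution of the blocks, and let $\eta\in(0,1)$. Each of the following holds for Random Block Dykstra on some best approximation problem satisfying Slater's condition.
\begin{itemize}
\item[(i)] Given $k$, the problem and a non-optimal $y^0$ can be chosen so that
\[
\E[d(y^k)-d^*]\ge(1-\eta)(1-p_{n+1})^k(d(y^0)-d^*).
\]
\item[(ii)] With $y^0=0$, there is $c>0$ such that for all $k\ge1$,
\[
\E[d(y^k)-d^*]\ge c\,\frac{(1-p_n)^k}{k^{1+\eta}},\qquad\E\norm{x^k-x^*}^2\ge c\,\frac{(1-p_n)^k}{k^{2+\eta}}.
\]
\item[(iii)] If $n\ge3$, then with $y^0=0$ there is $c>0$ such that for all $k\ge1$,
\[
\E\norm{x^k-x^*}^2\ge c\,\frac{(1-p_{n-1})^k}{k^{1+\eta}}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $j=n+1$, $n$, $n-1$ in the three parts, respectively. Renumber the sets so that $I=[j]$ attains the minimum defining $p_j$. Put $X_i=\R^n$ for $i>j$, which forces $y_i=0$. With probability $(1-p_j)^k$, none of the first $k$ blocks contains $I$. It suffices to bound the errors from below on this event.

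\smallskip
\emph{Part (i).} Let $a_1,\dots,a_n$ be the coordinate vectors and $a_{n+1}=v=(1,\dots,1)$. Take $X_i=\{x:x_i\le0\}$ for $i\le n$, and $X_{n+1}=\{x:\ip{v}{x}\le\epsilon\}$ with $\epsilon>0$. Then $x^*=0$. The dual variables are $y_i=\lambda_ia_i$ with $\lambda\ge0$, and the gap is
\[
D(\lambda)=\tfrac12\Big\|v-\sum_i\lambda_ia_i\Big\|^2+\epsilon\lambda_{n+1}.
\]
Start from $\lambda^0=(0,\dots,0,1)$, where $D=\norm{\nabla D}=\epsilon$. Any $n$ of the $a_i$ are linearly independent, so $D$ is strongly convex in any $n$ of its variables, with a modulus independent of $\epsilon$. A descent step in at most $n$ variables therefore has length $O(\norm{\nabla D})$. It decreases $D$ by $O(\norm{\nabla D}^2)$ and increases $\norm{\nabla D}$ by at most a constant factor. After $k$ such steps $D\ge\epsilon-C_k\epsilon^2$, with $C_k$ independent of $\epsilon$. Choose $\epsilon\le\eta/C_k$.

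\smallskip
\emph{The sets for (ii) and (iii).} Let $r=j-1\ge1$ and write $x=(\xi,\zeta)\in\R^r\times\R^{n-r}$. So $\zeta$ has one component in (ii) and two in (iii). Fix an even integer $q\ge4$. Let $\varphi$ be the conjugate of $t\mapsto t^q$, a positive multiple of $|\cdot|^{q/(q-1)}$. Let $f$ be the closed sublinear function given by
\[
f(t,\mu)=t^q/\mu^{q-1}\ \text{ if }\mu>0,\qquad f(0,0)=0,\qquad f=+\infty\ \text{ otherwise.}
\]
In (ii) take $K=\{(t,\zeta):\zeta\le t-\varphi(t)\}$, so that $\supp_K(b,\mu)=f(b+\mu,\mu)$. In (iii) let $K\subset\R^3$ be the polar of the cone $\{(b,\mu_1,\mu_2):f(b+\mu_1,\mu_1)\le\mu_2\}$, so that $\supp_K$ is the indicator function of this cone. The latter $K$ contains all points with $\zeta_1\le t-\varphi(t)$ and $\zeta_2\le-1$. Let $a=(1,\dots,1)\in\R^r$, let $e$ be the first coordinate vector of $\R^{n-r}$, and define
\[
X_i=\{x:\xi_i\le0\}\quad(i\le r),\qquad X_{r+1}=\{x:(\ip{a}{\xi},\zeta)\in K\},\qquad v=(0,e).
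\]
A point with $\xi=-a$ and all components of $\zeta$ sufficiently negative is interior to all the sets. Since $v=(a,0)+(-a,e)$, with $(a,0)\in N_{[r]}$ and $(-a,e)\in N_{r+1}$, we have $x^*=0$.

A point in the domain of $d$ can be parametrized as follows. For $i\le r$, $y_i$ is $(1-\theta_i)$ times the $i$th coordinate vector, with $\theta_i\le1$. Further, $y_{r+1}=((\theta-1)a,\,e-\zeta)$. Then $x(y)=(\theta_1-\theta,\dots,\theta_r-\theta,\zeta)$, and the gap is
\begin{equation}\label{eq:exgap}
\tfrac12\sum_{i=1}^r(\theta_i-\theta)^2+\tfrac12\norm{\zeta}^2+\supp_K(\theta-1,e-\zeta).
\end{equation}
The start $y^0=0$ corresponds to $\theta_i=\theta=1$ and $\zeta=e$. Let $\psi(\theta)$ be the minimum over $\zeta$ of the last two terms. It is a convex function, given in (ii) and (iii) respectively by
\[
\psi(\theta)=\min_z\big\{\tfrac12z^2+f(\theta-z,1-z)\big\},\qquad\psi(\theta)=\min_z\big\{\tfrac12z^2+\tfrac12f(\theta-z,1-z)^2\big\}.
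\]
Put $Q=q$ in (ii) and $Q=2q$ in (iii). Then
\begin{equation}\label{eq:psi}
0\le\psi(\theta)\le\theta^Q\quad(\theta\in\R),\qquad\psi(\theta)\ge c\,\theta^Q\quad(0\le\theta\le1).
\end{equation}
The upper bound follows by taking $z=0$. For the lower bound, note that either $|z|\ge\theta/2$ or $f(\theta-z,1-z)\ge(\theta/3)^q$.

\smallskip
\emph{The iterates for (ii) and (iii).} Let $\chi_k$ be the smallest of $\theta_1,\dots,\theta_r,\theta$ at iteration $k$. We claim that these variables stay in $(0,1]$ and that
\begin{equation}\label{eq:slow}
\chi_k-\chi_{k+1}\le2^Q\chi_{k+1}^{Q-1}.
\end{equation}
If $r+1\notin S_k$, the step sets $\theta_i=\theta$ for $i\in S_k\cap[r]$, and the claim is clear. If $r+1\in S_k$, then $J=[r]\setminus S_k$ is nonempty. Let $\bar\theta\in[\chi_k,1]$ be the mean of the $\theta_i$ over $J$, and ignore the constraints $\theta_i\le1$ for the moment. The unique block minimizer gives $\theta$ and all $\theta_i$ with $i\in S_k\cap[r]$ a common value $\theta^+$, determined by
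\[
|J|(\bar\theta-\theta^+)\in\partial\psi(\theta^+).
\]
Since $\psi'(0)=0$ by \eqref{eq:psi}, we have $0<\theta^+\le\bar\theta$, so the constraints hold. Every subgradient at $\theta^+$ is at most $\psi(2\theta^+)/\theta^+\le2^Q(\theta^+)^{Q-1}$. If $\chi_{k+1}<\chi_k$, then $\chi_{k+1}=\theta^+$, and \eqref{eq:slow} follows.

By \eqref{eq:slow} and the convexity of $t\mapsto t^{2-Q}$, we have $\chi_{k+1}^{2-Q}-\chi_k^{2-Q}\le(Q-2)2^Q$. Hence at iteration $k\ge1$,
\[
\theta\ge\chi_k\ge c\,k^{-1/(Q-2)},\qquad d(y^k)-d^*\ge\psi(\theta)\ge c\,k^{-Q/(Q-2)}.
\]

It remains to bound $\norm{x^k}\ge\norm{\zeta}$. Until $y_{r+1}$ is first updated, $\norm{\zeta}=1$. Afterwards $\zeta$ attains the minimum defining $\psi(\theta)$. In (iii) this means $\norm{\zeta}^2=2\psi(\theta)\ge c\,k^{-Q/(Q-2)}$. In (ii), either $|\zeta|\ge\theta/2$, or the number $t=(\theta-\zeta)/(1-\zeta)$ lies in $[\theta/3,1]$ and stationarity gives
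\[
\zeta=q\,t^{q-1}-(q-1)t^q\ge t^{q-1}\ge(\theta/3)^{q-1}.
\]
So in (ii) we have $\norm{\zeta}^2\ge c\,k^{-2(q-1)/(q-2)}$. Taking $q$ large enough proves (ii) and (iii).
\end{proof}

Theorems~\ref{th:linear} and~\ref{th:lower} answer the first question of the introduction.

\begin{corollary}
Let $m>n\ge2$. Random Block Dykstra, started at $y^0=0$, converges linearly in expectation on all best approximation problems satisfying Slater's condition if and only if $p_n>0$. For uniformly drawn blocks of size $\tau$, this happens if and only if $\tau\ge n$.
\end{corollary}

\begin{remark}\label{rem:sharp}
For $n\ge2$, the sets $X_1,\dots,X_n$ from part (ii) also show that $n$ is optimal in Theorem~\ref{th:helly} and Corollary~\ref{cor:helly}. The domains of their support functions lie in the first $n-1$ coordinate axes and in the plane $\Span\{(a,0),(0,1)\}$, respectively. Any proper subcollection of these $n$ subspaces is linearly independent. So for every proper subfamily and every point to be projected, the dual function is strongly convex on its domain, and (QG) holds everywhere. For the whole family and $v=(0,1)$, the gap \eqref{eq:exgap} vanishes only at $\theta_i=\theta=\zeta=0$. At $\theta_i=\theta\in(0,1]$ and $\zeta=0$ it equals $\theta^q$, while the distance to $Y^*$ is at least $\theta$. Thus quadratic growth fails.
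\end{remark}

\end{document}
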